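\documentclass[a4paper,11pt]{article}
\usepackage[english]{babel}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{obs}{Observation}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\gcsup}{\mathrm{gc}\sup}

\begin{document}

\title{\Large\bf Two Extra Impulse Channels Make Every Control Optimal
in a Bilinear Impulsive Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent{\bf Abstract:} {\it We ask which controls can solve an impulsive optimal
control problem with polynomial data. Given $m$ and $q$, we build one bilinear system,
with $m$ ordinary controls and $q+2$ nonnegative measures, and one linear terminal cost.
Every bounded measurable control, together with every impulsive control with $q$
components, is part of the unique minimizer of this problem for a suitable initial state.
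The two extra measures are purely atomic and can have arbitrarily small mass. When the
convex set of ordinary control values has more than one point, we also show that one
extra measure is not enough for any polynomial problem with inactive state constraint,
and that optimal controls can be approximated arbitrarily slowly by step functions.}

\section{Introduction}

In this paper we study which controls occur as solutions of impulsive optimal control
problems. The question comes from the work of Porto, Silva and Silva \cite{PSS}. There, a
control consists of a measurable function $u$, a vector of nonnegative measures, and a
function attached to each atom, which describes how the jump is performed. These controls
are approximated by finite dimensional ones in a strong metric, and no rate is given for
that approximation. A rate would depend on the regularity of the optimal control. One
could hope that, when the data are polynomial, only a small and regular part of the
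control space is ever needed. We show that this is not so.

The notion of solution that we use goes back to the graph completions of Bressan and
Rampazzo \cite{BR}; see also \cite{SV}, \cite{WZ} and \cite{AKP}. It turns an impulsive
system into an ordinary one by a change of time. For linear systems, Neustadt \cite{Neu}
showed that finitely many impulses suffice for a transfer of least total variation.

For ordinary problems, the closest work is that of Sussmann \cite{Sus}. He showed that
every measurable scalar control is time-optimal for some $C^\infty$ system, which depends
on the control. He also showed that this cannot be forced by real analytic single-input
systems: a transfer that is possible at all is possible with a control that is analytic on
an open dense set of times. Related results and questions are in \cite{Ag95} and
\cite{Ag14}, and generic systems are treated in \cite{BS} and \cite{BCS}. Irregular optimal
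controls for polynomial data include the chattering of Fuller \cite{Ful} and the recent
nonsmooth sub-Riemannian minimizers of \cite{CJM} and \cite{Hol}. In these examples the
control is smooth outside a countable set of times.

Our main result, Theorem \ref{main}, says that impulsive problems with polynomial data
have no such regularity. For given $m$ and $q$ there are a bilinear system with $q+2$
nonnegative measures and a linear terminal cost with the following property. Choose any
bounded measurable $u$ with $m$ components and any impulsive control with $q$ components.
For a suitable initial state, the problem has exactly one minimizer, and the chosen
controls are obtained from it by deleting the last two measures. So $u$ can be
discontinuous everywhere, and the first $q$ measures can have arbitrary absolutely
continuous, atomic and singular continuous parts, with arbitrary attached functions. No
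terminal or state constraint is needed. If the convex set of values of $u$ has more than
one point, the number two is the least possible for polynomial problems with inactive
state constraint (Theorem \ref{one}), and there is no rate of convergence in the metric of
\cite{PSS} (Theorem \ref{slow}).

The two extra measures act at a dense set of times. Inside each of their jumps, the
system counts up to a lattice point, checks that the other controls have brought the state
to a small sphere determined by that point, and counts back. The idea of running a
computation in a short time by shrinking its scale is known from the theory of hybrid
systems \cite{AM}. Storing a function in an initial condition recalls the universal
differential equations of Rubel \cite{Rub} and of Bournez and Pouly \cite{BP}, whose
solutions approximate any continuous function. Here the prescribed control is obtained
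exactly.

Section 2 defines the problem. Section 3 gives the polynomial system, and Section 4
describes its trajectories. The main result is proved in Section 5. Section 6 treats the
case of one measure, Section 7 has the lower bound on approximation errors, and Section 8
the conclusions.

\section{The Impulsive Optimal Control Problem}

Fix $T>0$ and a nonempty compact convex set $\bar{\mathcal U}\subset\R^m$. Let $\mathcal U$
be the set of measurable functions $u:[0,T]\to\bar{\mathcal U}$, identified when they agree
almost everywhere. As in \cite{PSS}, we consider
\[
(P)\qquad
\begin{array}{ll}
\min & f^0(x(0),x(T))\\[2pt]
 & dx=f(x,u)\,dt+g(x)\,d\Omega,\quad t\in[0,T],\\[2pt]
 & x(0)\in\mathcal C,\quad u\in\mathcal U,\quad \gcsup_{t\in[0,T]}|x(t)|\le L .
\end{array}
\]
Here $f$ is affine in $u$, and the matrix $g$ has $q$ columns, which we call
{\bf channels}. The impulsive control $\Omega$ consists of a measure $\mu$ with values in
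$\R^q_+$ and, for each atom $t_i$, a measurable function $\psi_{t_i}:[0,1]\to\R^q_+$ whose
components have constant sum and whose integral is $\mu(\{t_i\})$. We write $\mathcal P_q$
for the set of these controls, and $\|\mu\|$ for the sum of the masses of the components
of $\mu$. The cases $m=0$ and $q=0$ are allowed.

\subsection{The Reparametrized System}

Complete the graph of $t\mapsto\mu([0,t])$ by following the primitive of $\psi_{t_i}$ at
each atom, and parametrize it by its $\ell^1$ length. This identifies $\mathcal P_q$ with
the set of Lipschitz curves $(\theta,\phi):[0,S]\to[0,T]\times\R^q_+$ that start at the
origin, have nondecreasing components, and satisfy
\[
\dot\theta+\dot\phi_1+\dots+\dot\phi_q=1\ \text{ a.e.},\qquad \theta(S)=T .
\]
Thus $S=T+\|\mu\|$. (In \cite{PSS} the interval $[0,S]$ is rescaled to $[0,1]$.) The
trajectory is the solution of
\begin{equation}\label{rep}
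\dot y=f(y,u(\theta))\,\dot\theta+g(y)\,\dot\phi ,\qquad s\in[0,S],
\end{equation}
with $x(0)=y(0)$, $x(T)=y(S)$ and $\gcsup|x|=\max|y|$. We say that the state constraint is
{\bf inactive} if $\max|y|<L$.

Define $\Pi:\mathcal P_{q+2}\to\mathcal P_q$ by deleting the last two coordinates of the
curve and parametrizing by length again. Put $\nu=1+q+m$, and
$\ell(X)=X_1+\dots+X_{q+1}$ for $X\in\R^\nu$.

\begin{definition}
The {\bf visible curve} of $(u,\Omega)\in\mathcal U\times\mathcal P_q$ is
\[
\Gamma(\sigma)=\Big(\theta(\sigma),\ \phi(\sigma),\ \int_0^{\theta(\sigma)}u(t)\,dt\Big)
\in\R^\nu,\qquad 0\le\sigma\le T+\|\mu\| .
\]
\end{definition}

Note that $\Gamma$ determines $(u,\Omega)$, that $\ell(\Gamma(\sigma))=\sigma$, and that
$\Gamma$ is Lipschitz of rank $\rho:=1+\max_{\bar{\mathcal U}}|u|$.

\section{The Polynomial System}

We define a system with $q+2$ channels which depends only on $m$ and $q$. For a control in
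$\mathcal P_{q+2}$, write
\[
v_0=\dot\theta+\dot\phi_1+\dots+\dot\phi_q,\qquad v_+=\dot\phi_{q+1},\qquad
v_-=\dot\phi_{q+2},
\]
so that $v_0+v_++v_-=1$. The state is $y=(X,\tau,W,r,p)$, where
\[
X\in\R^\nu,\quad \tau,p\in\R,\quad r\in\R^{\nu+4},\quad
W=(w,\kappa,\chi,z,\tilde z)\in\R^3\times\R^{\nu+1}\times\R^{\nu+1}.
\]
We write $z=(z_0,z')=(z_0,\dots,z_\nu)$, and we use the abbreviation
\[
\lambda:=w^2-\kappa .
\]
Informally, $w$ moves up and down, an ascent from $-ca$ to $ca$ executes instruction number
$c$ at scale $a$, the vector $z$ is a counter, $r$ is a memory, and $p$ is a penalty.

The instructions are numbered $c=2,3,\dots,2\nu+4$. Put $E_2=0$, and let
$E_3,\dots,E_{2\nu+4}$ be a list of the vectors $\pm e_0,\dots,\pm e_\nu$ of $\R^{\nu+1}$.
Define
\[
\beta_c=c^2-1,\qquad D=8\nu+9,\qquad
\Lambda_c(\kappa,\chi)=\frac1{2c}\prod_{c'\ne c}
\frac{\kappa^2-\beta_{c'}\chi}{\beta_c(\beta_c-\beta_{c'})}.
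\]
The product has $2\nu+2$ factors. Hence $\Lambda_c(0,0)=0$ and
\begin{equation}\label{lagr}
\Lambda_c(\beta_ca^2,\beta_ca^4)=\frac{a^{D-1}}{2c},\qquad
\Lambda_{c'}(\beta_ca^2,\beta_ca^4)=0\quad(c'\ne c).
\end{equation}

Consider the algebraic sets
\begin{align*}
Z_0&=\{W=0\},\\
Z_-&=\{\chi=\kappa\lambda,\ \ \tilde z=\lambda z\},\\
Z_c&=\{\kappa^2=\beta_c\chi,\ \ \beta_c\tilde z=\kappa z,\ \ z_i=0\text{ for all }i>j\}
\qquad\text{if }E_c=\pm e_j,\\
Z_2&=\{\kappa^2=3\chi,\ \ 3\tilde z=\kappa z,\ \ (\kappa/3)z_0^4=(\kappa/3)^{2D},\ \
|z_0X-z'|^2=\nu^2(\kappa/3)^D\},
\end{align*}
and put $Z_+=\bigcup_{c\ge2}Z_c$. Note that $Z_0\subset Z_+\cap Z_-$. By taking sums of
squares and products we get nonnegative polynomials $P_0,P_+,P_-$, with rational
coefficients, whose zero sets are $Z_0,Z_+,Z_-$. The system is
\begin{equation}\label{sys}
\begin{aligned}
&\dot X=(\dot\theta,\dot\phi_1,\dots,\dot\phi_q,u(\theta)\dot\theta),\qquad
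 \dot\tau=v_0+v_++v_-,\\
&\dot w=v_+-v_-,\qquad \dot\kappa=-2w\,v_-,\qquad \dot\chi=-2w\lambda\,v_-,\\
&\dot z=v_+\sum_c\Lambda_cE_c,\qquad
 \dot{\tilde z}=v_+\sum_c\frac{\kappa}{\beta_c}\Lambda_cE_c,\\
&\dot r=v_+\Lambda_2\,\big(1,\ \kappa/3,\ z,\ \ell(X)\big),\qquad
 \dot p=P_0v_0+P_+v_++P_-v_- .
\end{aligned}
\end{equation}
It has the form \eqref{rep} with polynomial $f$ and $g$. Each equation involves only
variables that precede it, so solutions exist on all of $[0,S]$. Direct computation gives
\begin{equation}\label{ident}
\dot\lambda=2w\,v_+,\qquad \frac{d}{ds}(\chi-\kappa\lambda)=-2w\kappa\,v_+ .
\end{equation}
If $X(0)=0$, then $X(s)=\Gamma\big(\int_0^sv_0\big)$, where $\Gamma$ is the visible curve of
the control obtained by applying $\Pi$.

\section{Trajectories without Penalty}

\begin{definition}
A trajectory of \eqref{sys} is {\bf clean} if $y(0)=0$, $W(S)=0$ and $p(S)=0$.
\end{definition}

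Along a clean trajectory, for almost every $s$,
\begin{equation}\label{allowed}
v_0>0\Rightarrow y\in Z_0,\qquad v_+>0\Rightarrow y\in Z_+,\qquad
v_->0\Rightarrow y\in Z_- .
\end{equation}
We make no assumption about the regularity of the control. The next lemma shows that
\eqref{allowed} already forces a discrete structure.

\begin{lemma}\label{strokes}
Let $y$ be clean and let $A=\{s:y(s)\notin Z_-\}$, an open subset of $(0,S)$.\\
a) For each component of $A$ there are an instruction $c$ and a number $a>0$ such that, on
this component, $v_+=1$, $y\in Z_c$, $\kappa=\beta_ca^2$, $\chi=\beta_ca^4$, and $w$ runs
from $-ca$ to $ca$. At both ends, $\lambda=a^2$.\\
b) For almost every $s\notin A$ with $v_+(s)>0$, we have $\kappa=\chi=0$ and $wz=0$.
\end{lemma}

\begin{proof}
First note that, at a point of $Z_c\cap Z_-$ with $\kappa\neq0$, the equations
$\kappa^2=\beta_c\chi$ and $\chi=\kappa\lambda$ give
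\begin{equation}\label{switch}
\lambda=\kappa/\beta_c,\qquad w^2=c^2\lambda\ne0 .
\end{equation}

a) By \eqref{allowed} and $Z_0\subset Z_-$, we have $v_+=1$ a.e.\ on $A$. So on the closure
of a component, $y\in Z_+$, $\dot w=1$, and $\kappa,\chi,X$ are constant. At both ends
$y\in Z_-$.

Suppose $\kappa=0$. The equations of $Z_+$ give $\chi=0$ and $\tilde z=0$. Then all
$\Lambda_c$ vanish and $z$ is constant. At the ends $w^2z=0$, and $w$ is nonzero at one of
them, so $z=0$. But then $y\in Z_-$ on the whole component, a contradiction.

Thus $\kappa\ne0$. Only one $c$ satisfies $\kappa^2=\beta_c\chi$, so $y\in Z_c$ throughout.
By \eqref{switch}, $\lambda$ has the same positive value $a^2$ at both ends, where
$w=\pm ca$. The statement follows.

b) The Lipschitz function $\chi-\kappa\lambda$ vanishes outside $A$, and so does its
derivative, almost everywhere. By \eqref{ident} and \eqref{allowed}, for almost every
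$s\notin A$ with $v_+>0$ we have $w\kappa=0$ and $y\in Z_+\cap Z_-$. Now \eqref{switch}
excludes $\kappa\neq0$. So $\kappa=0$, which gives $\chi=0$, $\tilde z=0$ and
$w^2z=\lambda z=0$.
\end{proof}

We call a component of $A$ a {\bf stroke} of type $c$ and scale $a$. A stroke of type $2$
is a {\bf record}. A stroke has length $2ca$, so by \eqref{lagr} it adds $a^DE_c$ to $z$. A
record adds $a^D(1,a^2,z,\ell(X))$ to $r$, and the other strokes leave $r$ unchanged. By
Lemma \ref{strokes} b), $\dot z=0$ and $\dot r=0$ a.e.\ outside $A$.

To follow the scale, define
\[
\hat\lambda(s)=\int_{[0,s]\setminus A}2w\,v_+ .
\]
The integral of $w$ over a stroke is zero. Hence $\hat\lambda=\lambda$ outside $A$, and
$\hat\lambda=a^2$ on a stroke of scale $a$. By Lemma \ref{strokes} b), $\hat\lambda=w^2$ at
almost every point where $\hat\lambda$ has nonzero derivative. It follows that
$\hat\lambda\ge0$. Differentiating $(\delta+\hat\lambda)^{1/2}$ and letting
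$\delta\downarrow0$, we get
\begin{equation}\label{sqrt}
\big|\hat\lambda(s'')^{1/2}-\hat\lambda(s')^{1/2}\big|\le\int_{[s',s'']\setminus A}v_+
\qquad(s'<s'').
\end{equation}

Let $\mathcal T$ be the graph on $\Z^{\nu+1}$ whose edges are the pairs
$\{\omega,\omega+e_j\}$ with $\omega_i=0$ for all $i>j$. Each $\omega\neq0$ has exactly one
neighbor of smaller $\ell^1$ norm, obtained by moving its last nonzero coordinate towards
zero. So $\mathcal T$ is a tree, and the path from $0$ to $\omega$ has $|\omega|_1$ edges.

\begin{lemma}\label{walk}
Let $y$ be clean. Every record belongs to a finite sequence of consecutive strokes of a
common scale $a$, all in one component of $\{W\neq0\}$, along which $z/a^D$ makes a closed
walk in $\mathcal T$ starting at $0$. The value $\omega=(\omega_0,\omega')\in\Z^{\nu+1}$ of
$z/a^D$ at the record, called its {\bf counter}, satisfies
\begin{equation}\label{sphere}
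M:=|\omega_0|\ge1,\qquad a=M^{-2},\qquad |\omega_0X-\omega'|=\nu ,
\end{equation}
and the record adds to $r$ the vector
\begin{equation}\label{incr}
\big(M^{-2D},\ M^{-2D-4},\ M^{-4D}\omega,\ M^{-2D}\ell(X)\big).
\end{equation}
\end{lemma}

\begin{proof}
The set $B=A\cup\{z\ne0\}$ is open and is contained in $\{W\neq0\}$. By Lemma
\ref{strokes} b), the derivative of $\hat\lambda$ vanishes a.e.\ on $B$. So all strokes in
one component of $B$ have the same scale $a$. Each has length at least $4a$, so there are
finitely many. At the ends of the component $z=0$, and $z$ is constant between strokes. A
stroke of type $c$ adds $E_c$ to $z/a^D$. For $c\geq3$, the condition $y\in Z_c$ says that
this step is an edge of $\mathcal T$. This gives the walk.

On a record, $\kappa/3=a^2$ and $z=a^D\omega$. The last two equations of $Z_2$ become
$a^2\omega_0^4=1$ and $|\omega_0X-\omega'|^2=\nu^2$. This proves \eqref{sphere}, and
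\eqref{incr} follows.
\end{proof}

Now we describe the cheapest way to make a record. Let $\omega\in\Z^{\nu+1}$ with
$M=|\omega_0|\ge1$, and let $a=M^{-2}$. Let $c_1,\dots,c_h$, where $h=2|\omega|_1+1$, be the
following list of instructions: the steps of the path from $0$ to $\omega$ in $\mathcal T$,
then the instruction $2$, then the steps of the path back to $0$.

\begin{definition}
The {\bf loop} $\mathcal L(\omega)$ is the control with $v_0=0$ and $v_\pm\in\{0,1\}$ for
which $w$ runs through
\[
0\nearrow a\searrow-c_1a\nearrow c_1a\searrow-c_2a\nearrow\cdots\nearrow c_ha
\searrow-a\nearrow0 .
\]
\end{definition}

Its length satisfies, with a constant $C_\nu$ that depends only on $\nu$,
\begin{equation}\label{length}
b(\omega):=4a\Big(1+\sum_{i=1}^hc_i\Big)\le C_\nu\,|\omega|\,M^{-2},
\end{equation}
and each of the last two channels is used during half of it.

\begin{lemma}\label{loop}
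a) Start from a state with $W=0$ and $|\omega_0X-\omega'|=\nu$. Then $\mathcal L(\omega)$
keeps $X$ and $p$ constant, brings $W$ back to $0$, and adds \eqref{incr} to $r$.\\
b) Let $y$ be clean, and let $J$ be a component of $\{W\ne0\}$ that contains a record with
counter $\omega$. Then $v_0=0$ a.e.\ on $J$ and $|J|\ge b(\omega)$. Equality holds only if
the control on $J$ is $\mathcal L(\omega)$.
\end{lemma}

\begin{proof}
a) During the first ascent $\kappa,\chi,z,\tilde z$ stay zero, so $y\in Z_+$. At its end
$\lambda=a^2$ and $y\in Z_-$. A descent preserves $\lambda$, $z$, $\tilde z$ and
$\chi-\kappa\lambda$, so it stays in $Z_-$. When it reaches $w=-c_ia$, we have
$\kappa=\beta_{c_i}a^2$, $\chi=\beta_{c_i}a^4$ and $\tilde z=a^2z$. By \eqref{lagr}, the
next ascent preserves these three relations and adds $a^DE_{c_i}$ to $z$. It stays in
$Z_{c_i}$, by the choice of the path if $c_i\ge3$, and by \eqref{sphere} if $c_i=2$. It ends
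with $\lambda=a^2$, hence in $Z_-$. After the last descent $\kappa,\chi,z,\tilde z$ are
zero, and they stay zero during the final ascent. Thus $\dot p=0$ throughout, and only the
ascent with $c_i=2$ changes $r$.

b) Let $J=(s_1,s_2)$. By \eqref{allowed}, $v_0=0$ a.e.\ on $J$. Since $w$ vanishes at both
ends, $|J|=2\int_Jv_+$. The closed walk of Lemma \ref{walk} visits $\omega$, so it crosses
each edge of the path from $0$ to $\omega$ in both directions. Its strokes therefore have
total length at least $2a\sum c_i$, with equality only if their types are $c_1,\dots,c_h$
in this order. Let $s'$ be the start of the first of them and $s''$ the end of the last.
We have $\hat\lambda=0$ at $s_1,s_2$ and $\hat\lambda=a^2$ at $s',s''$. By \eqref{sqrt}, the
integral of $v_+$ over each of $[s_1,s']\setminus A$ and $[s'',s_2]\setminus A$ is at least
$a$. Adding, we get $|J|\ge b(\omega)$.

Suppose equality holds. Then $J$ contains no other stroke, and $v_-=1$ between consecutive
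strokes. On $[s_1,s']$, equality in \eqref{sqrt} gives
$\lambda(s)=\big(\int_{s_1}^sv_+\big)^2$. Compare its derivative with \eqref{ident}. At
almost every $s$ with $v_+(s)>0$ we get $w(s)=\int_{s_1}^sv_+$, that is,
$\int_{s_1}^sv_-=0$. So the control on $[s_1,s']$ is an ascent of length $a$ followed by a
descent. On $[s'',s_2]$ we have $\lambda(s)=\big(\int_s^{s_2}v_+\big)^2$, and in the same way
$\int_s^{s_2}v_-=0$ for almost every $s$ with $v_+(s)>0$. So the control there is a descent
followed by an ascent of length $a$. The lengths of all descents are fixed by the values
of $w$ at their ends, and the control is $\mathcal L(\omega)$.
\end{proof}

\section{Prescribed Optimal Controls}

The terminal value of $r$ has to identify infinitely many records. The next lemma makes
this possible.

\begin{lemma}\label{decode}
Let $M_1<M_2<\cdots$ be positive integers with $\sum_{j>k}M_j^{-2D}<M_k^{-2D-1}$ for all
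$k$. Let $(N_i)$ be a finite or countable family of positive integers such that
\[
\sum_iN_i^{-2D}=\sum_kM_k^{-2D},\qquad \sum_iN_i^{-2D-4}=\sum_kM_k^{-2D-4}.
\]
Then $(N_i)$ is a rearrangement of $(M_k)$.
\end{lemma}

\begin{proof}
Suppose that one copy of each of $M_1,\dots,M_{k-1}$ has been found among the $N_i$ and
removed from both families. The two identities still hold. With $M=M_k$, the first gives
\[
\sum_iN_i^{-2D}<M^{-2D}(1+1/M).
\]
A single term with $N_i\le M-1$ would violate this bound. If all the remaining $N_i$ were
at least $M+1$, the second identity would give
\[
M^{-2D-4}\le(M+1)^{-4}\sum_iN_i^{-2D}<M^{-2D-4}(1+1/M)^{-3},
\]
which is false. So some $N_i$ equals $M_k$. By induction every $M_k$ is found, and the
first identity leaves no room for other terms.
\end{proof}

\begin{theorem}\label{rigid}
Let $u\in\mathcal U$, $\Omega\in\mathcal P_q$ and $0<\varepsilon\le1$. There exist
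$r^*\in\R^{\nu+4}$ and $\Omega^*\in\mathcal P_{q+2}$, with measure $\mu^*$ and
$\Pi\Omega^*=\Omega$, such that:\\
a) the last two components of $\mu^*$ are equal and purely atomic, their atoms are dense in
$[0,T]$, and their masses add up to at most $\varepsilon$;\\
b) among the controls whose measure has total mass at most $\|\mu^*\|$, the pair
$(u,\Omega^*)$ is the only one whose trajectory from the origin is clean and ends with
$r=r^*$.\\
In particular, $(u,\Omega^*)$ is the unique control of least total mass that joins the
endpoints of its trajectory.
\end{theorem}

\begin{proof}
Let $\Gamma:[0,\bar S]\to\R^\nu$ be the visible curve of $(u,\Omega)$, and put
$R=1+\nu+\rho(\bar S+1)$. If \eqref{sphere} holds at a point $X$ with
$|X|\le\rho(\bar S+1)$, then
\begin{equation}\label{bound}
|\omega|\le RM .
\end{equation}

\noindent{\it Choice of the spheres.} Let $I_1,I_2,\dots$ be a list of the nonempty open
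subintervals of $(0,\bar S)$ with rational ends. We choose integers $M_k$, counters
$\omega^k$ and parameters $\sigma_k$ by induction. Pick a point $\sigma'$ of the open set
$I_k'=I_k\setminus\{\sigma_1,\dots,\sigma_{k-1}\}$. For a large integer $M_k$, let $\omega'$
be a point of $\Z^\nu$ nearest to $M_k\Gamma(\sigma')$, and put
\[
\omega^k=(M_k,\omega'),\qquad \Sigma_k=\{X\in\R^\nu:|M_kX-\omega'|=\nu\}.
\]
Since $\sqrt\nu/2<\nu$, the point $\Gamma(\sigma')$ is inside the sphere $\Sigma_k$, whose
radius is $\nu/M_k$. If $M_k$ is large, $\ell$ maps the closed ball bounded by $\Sigma_k$
into $I_k'$. Then $\Gamma(0)$ is outside this ball, so $\Gamma$ meets $\Sigma_k$. Let
$\sigma_k$ be the least parameter with $\Gamma(\sigma_k)\in\Sigma_k$. It belongs to $I_k'$.

By \eqref{length} and \eqref{bound}, we may take $M_k$ so large that also
$b_k:=b(\omega^k)\le2^{-k}\varepsilon$ and, for $k\ge2$, $M_k>4RM_{k-1}^{4D}$. The $\sigma_k$
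are then distinct and dense in $[0,\bar S]$, and
\begin{equation}\label{tail}
2R\sum_{j>k}M_j^{-1}<M_k^{-4D}\qquad\text{for all }k .
\end{equation}

\noindent{\it Construction of $\Omega^*$.} We insert the loop $\mathcal L(\omega^k)$ at
$\sigma_k$. Precisely, put $S^*=\bar S+\sum b_k$, and let $J_k$ be the open interval of
length $b_k$ with left end
\begin{equation}\label{left}
\sigma_k+\sum_{j:\,\sigma_j<\sigma_k}b_j .
\end{equation}
These intervals are disjoint. The function $\sigma(s)=|[0,s]\setminus\bigcup J_k|$ maps
$[0,S^*]$ onto $[0,\bar S]$ and equals $\sigma_k$ on $J_k$. Let the first $q+1$ coordinates
of $\Omega^*$ be $(\theta,\phi)\circ\sigma$. Let $v_\pm$ be given by
$\mathcal L(\omega^k)$ on $J_k$, and be zero elsewhere. Then $\Omega^*\in\mathcal P_{q+2}$ and
$\Pi\Omega^*=\Omega$. Each of the last two measures is
$\frac12\sum b_k\delta_{\theta(\sigma_k)}$, which proves a).

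We have $X=\Gamma\circ\sigma$. Let $W$ be given by Lemma \ref{loop} a) on each $J_k$, and be
zero elsewhere. The right-hand side of the equation for $W$ is bounded, vanishes outside
$\bigcup J_k$, and has zero integral over each $J_k$. So this $W$ is the solution. Hence
the trajectory is clean, and it ends with
\[
r=r^*:=\sum_k\big(M_k^{-2D},\ M_k^{-2D-4},\ M_k^{-4D}\omega^k,\ M_k^{-2D}\sigma_k\big).
\]

\noindent{\it Uniqueness.} Take any control of length $S\le S^*$ whose trajectory is clean
and ends with $r=r^*$. Let $\tilde\Gamma:[0,\tilde S]\to\R^\nu$ be the visible curve of its
projection. The vector $r^*$ is the absolutely convergent sum of the vectors \eqref{incr}
over its records. We use the four blocks of this identity in turn.

By \eqref{tail}, Lemma \ref{decode} applies to the first two blocks. So for each $k$ there
is exactly one record whose counter $\tilde\omega^k$ has $|\tilde\omega^k_0|=M_k$, and there
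are no other records.

The third block gives $\sum M_k^{-4D}(\tilde\omega^k-\omega^k)=0$. As $S\le\bar S+1$, the
bound \eqref{bound} holds for both counters. If $k$ were the first index with
$\tilde\omega^k\ne\omega^k$, we would get $M_k^{-4D}\le2R\sum_{j>k}M_j^{1-4D}$, against
\eqref{tail}. So $\tilde\omega^k=\omega^k$ for all $k$.

Let $\tilde\sigma_k$ be the value of $\ell(X)$ at the $k$th record. By \eqref{sphere},
$\tilde\Gamma(\tilde\sigma_k)\in\Sigma_k$. Thus
$|\tilde\Gamma(\tilde\sigma_k)-\Gamma(\sigma_k)|\le2\nu/M_k\to0$ and, applying $\ell$,
$\tilde\sigma_k-\sigma_k\to0$. Every point of $[0,\bar S]$ is the limit of a subsequence of
$(\sigma_k)$. By continuity,
\[
\tilde S\ge\bar S\qquad\text{and}\qquad\tilde\Gamma=\Gamma\ \text{ on }[0,\bar S].
\]
The minimality of $\sigma_k$ now gives $\tilde\sigma_k\ge\sigma_k$. The fourth block says
that $\sum M_k^{-2D}(\tilde\sigma_k-\sigma_k)=0$. So $\tilde\sigma_k=\sigma_k$ for all $k$.

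Let $\tilde J_k$ be the component of $\{W\ne0\}$ that contains the $k$th record. On it
$v_0=0$, so $\ell(X)=\sigma_k$. Therefore these components are distinct. By Lemma
\ref{loop} b),
\[
S^*\ge S=\int_0^Sv_0+\int_0^S(v_++v_-)\ge\tilde S+\sum_k|\tilde J_k|
\ge\bar S+\sum_kb_k=S^* .
\]
Equality holds throughout. Hence $\tilde\Gamma=\Gamma$, the control on $\tilde J_k$ is
$\mathcal L(\omega^k)$, and $v_0=1$ a.e.\ outside $\bigcup\tilde J_k$. Since
$\ell(X(s))=\int_0^sv_0$ is nondecreasing and equals $\sigma_k$ on $\tilde J_k$, the left
end of $\tilde J_k$ is \eqref{left}. So $\tilde J_k=J_k$, and the control is
$(u,\Omega^*)$.
\end{proof}

We can now state the main result. The passage from a triangular polynomial system to a
bilinear one is the classical Carleman linearization; see \cite{Kre}.

\begin{theorem}\label{main}
For all integers $m,q\ge0$ there exist $n$, strictly triangular rational $n\times n$
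matrices $A_0,\dots,A_m,B_1,\dots,B_{q+2}$, and $\gamma\in\mathbb Q^n$ with the following
property. Let $T>0$, let $\bar{\mathcal U}\subset\R^m$ be compact and convex, and let
$u^*\in\mathcal U$, $\Omega\in\mathcal P_q$ and $\varepsilon>0$. Then there are
$\xi^0\in\R^n$ and $\Omega^*\in\mathcal P_{q+2}$, with $\Pi\Omega^*=\Omega$ and with property
a) of Theorem \ref{rigid}, such that $(u^*,\Omega^*)$ is the unique minimizer over
$\mathcal U\times\mathcal P_{q+2}$ of $\langle\gamma,x(T)\rangle$ subject to
\begin{equation}\label{bil}
dx=\Big(A_0+\sum_{i=1}^mu_iA_i\Big)x\,dt+(B_1x,\dots,B_{q+2}x)\,d\Omega',\qquad
x(0)=\xi^0,
\end{equation}
where $(u,\Omega')$ denotes the control. It is therefore the unique solution of the
corresponding problem $(P)$, with $\mathcal C=\{\xi^0\}$ and inactive state constraint, for
every sufficiently large $L$.
\end{theorem}

\begin{proof}
We may assume $\varepsilon\le1$. Apply Theorem \ref{rigid} to $(u^*,\Omega)$, and let
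$S^*=T+\|\mu^*\|$. Start \eqref{sys} from $r=-r^*$ and $\tau=-S^*$, with the other variables
zero, and take the terminal cost
\[
Q=|W|^2+|r|^2+\tau^2+p^2 .
\]
The variables $r$ and $\tau$ do not occur on the right-hand side of \eqref{sys}. So $Q=0$
exactly when the control has length $S^*$ and its trajectory from the origin is clean and
ends with $r=r^*$. By Theorem \ref{rigid}, $(u^*,\Omega^*)$ is the unique minimizer.

Give positive integer weights to the variables, in the order in which they appear in
\eqref{sys}, so that the weight of each exceeds the weighted degree of every polynomial
in its equation. Then each vector field of \eqref{sys} strictly lowers the weighted degree
of polynomials. Let $x$ be the vector of all monomials whose weighted degree is at most
that of $Q$, ordered by degree. Along \eqref{sys}, it satisfies a system \eqref{bil} with
strictly triangular rational matrices, and $Q=\langle\gamma,x\rangle$. Let $\xi^0$ be the
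value of $x$ at the initial state above. The two problems have the same cost for every
control.
\end{proof}

\begin{obs}
Theorem \ref{main} shows how the conclusion of \cite{Sus} is lost when one returns to the
original time. The reparametrized control is piecewise constant on each $J_k$, and
$\bigcup J_k$ is open and dense in $[0,S^*]$. But the time coordinate maps this set onto a
countable subset of $[0,T]$.
\end{obs}

\begin{obs}
Replacing $\R^{q+2}_+$ by $K\times\R^2_+$, for a cone $K\subset\R^q_+$ that admits $\Omega$,
only removes competitors. A smooth cutoff of $f$ and $g$ outside the ball of radius $L$
gives the Lipschitz and growth conditions of \cite{PSS} and does not change the feasible
processes. The controllability assumption of \cite{PSS} does not hold for our systems.
\end{obs}

The sequence of all iterated integrals determines a monotone path up to parametrization
\cite{HL}, and finitely many of them give approximations of it \cite{CDNX}. With two more
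coordinates, a fixed finite number of them determines it exactly.

\begin{corollary}
For every $k\ge1$ there is an integer $H$ with the following property. Every Lipschitz
path in $\R^k$ that starts at $0$ and has nondecreasing coordinates is, up to
parametrization, the projection of a path of the same kind in $\R^{k+2}$ which is
determined among such paths, up to parametrization, by its iterated integrals of order at
most $H$.
\end{corollary}

\begin{proof}
A constant path is determined by its increment. Otherwise, permute the coordinates so that
the first has an increment $T>0$. The path is then an element of $\mathcal P_{k-1}$. Apply
Theorem \ref{main} with $m=0$ and $q=k-1$, and take $H=n$. Any product of $n$ of the
matrices vanishes. So the Picard series of \eqref{bil} is finite, and $x(T)$ depends only
on $\xi^0$ and the iterated integrals of order at most $n$. A path with the same integrals
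as $\Omega^*$ has the same $T$ and the same cost, so it is $\Omega^*$.
\end{proof}

\section{The Case of One Channel}

In this section we show that two extra channels are necessary. We use the following
theorem of Sussmann \cite{Sus}: {\it for a real analytic system with a scalar control that
enters affinely and ranges over a compact interval, two points that are joined by a
measurable control are also joined by a control that is analytic on an open dense subset
of its interval of definition.} The use of the Lie ideal generated by the controlled field
follows \cite{Ag95}.

\begin{theorem}\label{one}
Suppose that $\bar{\mathcal U}$ has more than one point. There is $u\in\mathcal U$ with the
following property. Let $f$ and $g$ be polynomial, in any dimension, and let $(u,\Omega)$
be a minimizer of $(P)$ with inactive state constraint, whose measure has at most one
nonzero component. Then $(P)$ has a minimizer with a different ordinary control.
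Consequently, for polynomial problems with inactive state constraint, $q+2$ cannot be
replaced by $q+1$ in Theorem \ref{main}.
\end{theorem}

\begin{proof}
The last statement follows from the first by prescribing this $u$ and $\Omega=0$.

Parametrize a segment of $\bar{\mathcal U}$ by $[-1,1]$. Let $u$ take only the values
$\pm\frac12$, each on a set of positive measure in every interval. We use only competitors
with values in this segment and with the same single channel. So the system is
$\dot y=(f_0+uf_1)\dot\theta+g\dot\phi$, with $\phi$ scalar. It suffices to find a different
ordinary control, and a measure, that give the same endpoints and keep $|y|<L$.

\smallskip
\noindent{\it Step 1.} Keep $(\theta,\phi)$ and $y(0)$ fixed. Let $\mathcal I$ be the module
over the polynomials generated by $f_1$ and its iterated brackets with $f_0,f_1,g$. By
Hilbert's basis theorem it is generated by finitely many of these fields, $Y_1,\dots,Y_h$.
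For any control and any solution $\zeta$ of the adjoint equation, the functions
$\langle\zeta,Y_i(y)\rangle$ solve a linear homogeneous differential system. So $\zeta(s)$
annihilates $\mathcal I(y(s))$ either for all $s$ or for none. Hence the linearized flow
carries these subspaces onto one another, and they have the dimension $k$ of
$\mathcal I(y(0))$.

The map that sends the ordinary control to $y(S)$ is smooth near $u$ in $L^\infty$. Its
differential takes values in $\mathcal I(y(S))$, so its rank is at most $k$ everywhere. If
the rank at $u$ is $k$, restrict the map to an affine subspace of dimension $k+1$ through
$u$ on which this rank is attained. The constant rank theorem gives a curve of controls
through $u$ with the same endpoint, and we are done. Otherwise there is an adjoint
solution $\zeta$ that never annihilates $\mathcal I(y)$ and satisfies
$\langle\zeta,f_1(y)\rangle=0$ for almost every time $t$.

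\smallskip
\noindent{\it Step 2.} The curve $\Xi=(y,\zeta)$ solves
$\dot\Xi=(F_0+uF_1)\dot\theta+G\dot\phi$, where $F_0,F_1,G$ are the Hamiltonian lifts of
$f_0,f_1,g$. These are polynomial fields. Call $t\in(0,T)$ regular if it is not an atom.
Then $\theta^{-1}(t)$ is one point, and we denote the value of $\Xi$ there by $\Xi[t]$. Note
that $\Xi(s)\to\Xi[t]$ as $\theta(s)\to t$. Let $\mathfrak a$ be the ideal of the polynomials
that vanish at $\Xi[t]$ for all regular $t$. It contains $\langle\zeta,f_1(y)\rangle$. Its
elements also vanish at both ends of each jump at a time in $(0,T)$.

Suppose that $G\mathfrak a\subset\mathfrak a$, and let $P\in\mathfrak a$. All $G^jP$ vanish at
the start of each such jump. By analyticity, $P$ and $GP$ vanish along the jump.
Differentiating $P(\Xi)=0$, we get $(F_0P+uF_1P)(\Xi[t])=0$ for almost every $t$. By the
choice of $u$ and continuity at regular times, $F_0P\pm\frac12F_1P\in\mathfrak a$. So
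$\mathfrak a$ is stable under $F_0,F_1,G$. The lift of a field $F$ sends
$\langle\zeta,Y\rangle$ to $\langle\zeta,[F,Y]\rangle$. Thus $\mathfrak a$ contains all the
$\langle\zeta,Y_i\rangle$, which contradicts the choice of $\zeta$.

\smallskip
\noindent{\it Step 3.} Hence there are $P\in\mathfrak a$ and a regular $t_0$ with
$GP(\Xi[t_0])\ne0$. Take an open neighborhood $O$ of $\Xi[t_0]$ on which $GP\ne0$ and
$|y|<L$, and an open interval $I\ni t_0$ with $\Xi(\theta^{-1}(I))\subset O$. Along a jump in
$O$ the function $P$ is strictly monotone, so $I$ contains no atom. Differentiating
$P(\Xi)=0$, we see that $\mu$ is absolutely continuous on $I$, with density
$\alpha_\pm(\Xi[t])$ where $u(t)=\pm\frac12$. Here
\[
\alpha_\pm=-\big(F_0P\pm\tfrac12F_1P\big)/GP .
\]
Both functions are nonnegative on $\Xi[I]$, by the choice of $u$. If $\alpha_+$ vanishes on
$\Xi[I]$, replace it by zero. If not, pass to a subinterval of $I$ and a smaller $O$ on
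which $\alpha_+>0$. Do the same with $\alpha_-$. Now $\Xi[\cdot]$ solves on $I$ the analytic
system
\[
\frac{d\Xi}{dt}=F_0+uF_1+\Big(\big(\tfrac12+u\big)\alpha_++\big(\tfrac12-u\big)\alpha_-\Big)G,
\qquad |u|\le\tfrac12,\quad \Xi\in O .
\]
The coefficient of $G$ is nonnegative. So every solution of this system projects to a
trajectory of the impulsive system with $|y|<L$. Add $t$ to the state and apply Sussmann's
theorem on a short compact subinterval of $I$. We obtain a control with the same endpoints
that is analytic on some interval, and is therefore different from $u$.
\end{proof}

\section{Lower Bounds on Approximation Errors}

We return to the approximations of \cite{PSS}, and rescale the parameter interval to
$[0,1]$. The ordinary controls of the $N$th approximated problem are step functions with
$N$ steps. The distance $d$ used there is at least
\[
d_2(u\circ\theta,u_N)=\int_0^1|u(\theta(s))-u_N(s)|^2\,ds .
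\]
The next theorem shows that a single bilinear system defeats every rate, whatever mesh is
used and however the discrete controls are computed.

\begin{theorem}\label{slow}
Suppose that $\bar{\mathcal U}$ has more than one point, and let $\delta_N\to0$. The problem
of Theorem \ref{main} has an initial state for which the unique optimal control satisfies
$d_2(u\circ\theta,u_N)\ge\delta_N$ for all large $N$ and every step function $u_N$ with at
most $N$ steps. This holds whatever values are given to $u\circ\theta$ on the jump
intervals.
\end{theorem}

\begin{proof}
Take distinct $u',u''\in\bar{\mathcal U}$, and integers $n_1<n_2<\cdots$ such that
$\delta_N\le4^{-k-1}$ for $N\ge n_k$. Divide $[2^{-k}T,2^{1-k}T]$ into $2n_k$ equal periods.
Let $u$ equal $u'$ on the first half of each period and $u''$ on the second. Apply Theorem
\ref{main} to this $u$ and $\Omega=0$.

In the rescaled parameter $\dot\theta\le S^*$. If $\pi$ is a nondecreasing right inverse of
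$\theta$, then
\[
d_2(u\circ\theta,u_N)\ge\frac1{S^*}\int_0^T|u(t)-u_N(\pi(t))|^2\,dt ,
\]
and $u_N\circ\pi$ has at most $N$ steps. Let $n_{k-1}<N\le n_k$. Then $u_N\circ\pi$ is
constant on the interiors of at least half of the periods of $[2^{-k}T,2^{1-k}T]$. So the
integral is at least $|u'-u''|^2\,2^{-k}T/8$, while $\delta_N\le4^{-k}$. The result follows
for large $k$.
\end{proof}

\section{Conclusions}

We asked which ordinary and impulsive controls occur in solutions of polynomial problems.
If two extra nonnegative measures are allowed, all of them occur, in the unique solutions
of one bilinear problem in which only the initial state varies. When there is a nontrivial
ordinary control and the state constraint is inactive, one extra measure does not suffice.
So polynomial data and uniqueness of the minimizer imply no regularity in time for the
ordinary control of an impulsive problem, and no rate for its approximation by step
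functions. Our examples are highly degenerate and their dimension is large. They say
nothing about generic data, and we have not determined the least dimension in which the
phenomenon appears.

\end{document}
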